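# Sharp error tolerance of the inertial Forward–Backward algorithm, within and beyond Nesterov's rule

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much inexactness the inertial Forward–Backward algorithm can bear on convex problems in Hilbert spaces, for the over-relaxation $n/(n+b)$ with any $b>0$. For arbitrary sequences of absolute tolerances on the gradient and on the proximal step, we compute the worst objective gap at every iteration, up to factors that depend only on $b$. This gives necessary and sufficient conditions for convergence and for any prescribed rate. For smooth problems whose gradient is known with relative accuracy $\sigma_n$, we prove that the error-free rate survives if and only if $\sum\sigma_n^2<\infty$. At the scale $\sigma_n^2=c/n$ the errors cancel part of the friction. Convergence of the values is then guaranteed if and only if $c<2b$, and if moreover $b+c\le3$ the worst-case rate is exactly of order $n^{-(2b-c)/3}$. All worst cases are taken over spaces of arbitrary dimension.

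**Keywords** Convex optimization · Inertial FB algorithm · Nesterov's rule · Inexact computations · Relative errors · Lower bounds

**Mathematics Subject Classification** 90C25 · 65K10 · 90C60

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and consider the problem

$$\min_{x\in\mathcal H}F(x),\qquad F=f+g,\tag{M}$$

under the following hypotheses:

- H.1 $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz.
- H.2 $g$ is proper, convex and lower semi-continuous.
- H.3 $F$ has a minimizer $x^*$.

For a step $0<\gamma\le1/L$, the inertial Forward–Backward algorithm (i-FB) reads

$$x_n=\operatorname{prox}_{\gamma g}\big(y_{n-1}-\gamma\nabla f(y_{n-1})\big),\qquad y_n=x_n+a_n(x_n-x_{n-1}),\qquad a_n=\frac n{n+b}.$$

The parameter $b>0$ plays the role of a friction [20]. Nesterov's rule amounts to $b\ge3$ and yields $F(x_n)-F(x^*)=O(n^{-2})$ [9,10,15]. For $b<3$, Apidopoulos, Aujol and Dossal [1] obtained the rate $O(n^{-2b/3})$; see also [4]. We write both rates as $O(n^{-2\beta})$, with

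$$\beta=\min\{1,b/3\}.$$

In practice the gradient and the proximal point are only approximated. Sufficient conditions on the errors are given in [3,5,16,17,18,23] under Nesterov's rule. For $b<3$ they are given in [1], with a small loss in the exponent. Less is known about necessity. Accumulation of errors is unavoidable for fast methods in the oracle model of [12], and tight bounds for some inexact proximal schemes are found in [6]. Relative errors in accelerated methods are studied in [14,16,22]. For a constant relative accuracy $\sigma$, the bounds of [14] guarantee acceleration during about $1/\sigma$ iterations.

In this paper we prove matching upper and lower bounds on the effect of the errors.

1. **Absolute errors** (Theorem 2). Let the gradient errors be bounded by $\delta_k$, let the proximal steps be computed with precision $\varepsilon_k$ in the sense of $\varepsilon$-subgradients, and let $\|x_0-x^*\|\le R$. Whatever these sequences are, the worst value of $F(x_n)-F(x^*)$ is of order
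$$n^{-2\beta}\Big[\frac{R^2}\gamma+\gamma\Big(\sum_{k\le n}k^\beta\delta_k\Big)^2+\sum_{k\le n}k^{2\beta}\varepsilon_k\Big].$$
A similar formula holds for the other usual notion of approximate proximal point.

2. **Relative errors, with $g=0$** (Theorem 3). The rate $O(n^{-2\beta})$ is preserved on all problems if and only if the relative errors are square summable. For $b\ge3$ and a small constant accuracy $\sigma$, the accelerated bound lasts for about $1/\sigma^2$ iterations, and no longer.

3. **Relative errors as negative friction, with $g=0$** (Theorem 4). If $\sigma_n^2=c/n$, the values converge on all problems if and only if $b-c/2>0$. If in addition $b+c\le3$, the exact worst-case exponent is that of [1] with $b$ replaced by $b-c/2$.

Section 2 contains the definitions. Section 3 treats absolute errors and Section 4 treats relative errors. Some elementary estimates are gathered in the Appendix.

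## 2 Definitions and basic notions

Let $\Phi$ be proper, convex and lower semi-continuous. The function $\Phi+\frac1{2\gamma}\|\cdot-y\|^2$ has a unique minimizer $\operatorname{prox}_{\gamma\Phi}(y)$. For $\gamma=1$ its minimal value is the Moreau envelope $\Phi_1(y)$. The envelope is convex, satisfies $\Phi_1\le\Phi$, and has the 1-Lipschitz gradient $\mathrm{Id}-\operatorname{prox}_\Phi$ (see [7]). We also use

$$\partial_\varepsilon\Phi(x)=\{p:\ \Phi(z)\ge\Phi(x)+\langle p,z-x\rangle-\varepsilon\ \text{ for all }z\}.$$

**Definition 1** ([1,5,17]) A point $x$ approximates $\operatorname{prox}_{\gamma\Phi}(y)$ with precision $\varepsilon$

- with *type 1*, if it minimizes $\Phi+\frac1{2\gamma}\|\cdot-y\|^2$ up to $\varepsilon$;
- with *type 2*, if $(y-x)/\gamma\in\partial_\varepsilon\Phi(x)$.

We write $x\approx_j^\varepsilon\operatorname{prox}_{\gamma\Phi}(y)$, where $j$ is the type. In both cases $x$ lies within $\sqrt{2\gamma\varepsilon}$ of the exact point.

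The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $b$, and also on $c$ when this parameter is present.

**Normalization.** In all proofs we take $x^*=0$ and $F(x^*)=0$. We also replace $(f,g,\varepsilon_n)$ by $(\gamma f,\gamma g,\gamma\varepsilon_n)$ and each gradient error $e_n$ by $-\gamma e_n$. Thus $\gamma=1$, $L\le1$, and the error is *added* to $y_{n-1}-\nabla f(y_{n-1})$. We set $v_n=x_n-x_{n-1}$.

**Scaling and sums.** A *run* is a problem together with a sequence generated on it by the inexact algorithm. Replacing $F$ by $s^2F(\cdot/s)$ multiplies iterates and gradient errors by $s$, and multiplies values and precisions by $s^2$.

Consider countably many normalized runs, either all with $f^i=0$ or all with $g^i=0$. Suppose that $\sum_i\|x_0^i\|^2$, $\sum_i\|e^i_k\|^2$ and $\sum_i\varepsilon_k^i$ are finite for each $k$. Then $(x_k^i)_i$ is a run for $\sum_iF^i(x^i)$ on the Hilbert sum of the spaces, with errors $(e_k^i)_i$ and precisions $\sum_i\varepsilon_k^i$. Indeed the defining inequalities add up, and square summability follows by induction from $\|x_k^i\|\le\|y^i_{k-1}\|+\|e_k^i\|+(2\varepsilon^i_k)^{1/2}$. A run constructed up to a finite time is always continued without errors.

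## 3 Convergence analysis with absolute errors

> **Algorithm 1** Inexact i-FB
>
> Let $b>0$, $0<\gamma\le1/L$, $j\in\{1,2\}$, and let $(\delta_n)$, $(\varepsilon_n)$ be nonnegative sequences. From $x_0=y_0$, set for $n\ge1$
> $$x_n\approx_j^{\varepsilon_n}\operatorname{prox}_{\gamma g}\big(y_{n-1}-\gamma(\nabla f(y_{n-1})+e_n)\big),\qquad\|e_n\|\le\delta_n,$$
> $$y_n=x_n+\frac n{n+b}(x_n-x_{n-1}).$$

The following is known beyond Nesterov's rule.

**Theorem 1** (Apidopoulos et al. [1]) *Let $b\in(0,3)$. Without errors, $F(x_n)-F(x^*)=O(n^{-2b/3})$. If $\eta>0$ and $\sum n^{b/3-\eta/2}(\delta_n+\sqrt{\varepsilon_n})<\infty$, then $F(x_n)-F(x^*)=O(n^{-2b/3+\eta})$.*

Fix $b,\gamma,j$, the tolerances, and $R\ge0$. Let $W_n$ be the supremum of $F(x_n)-F(x^*)$ over all runs, in all Hilbert spaces, with $\gamma L\le1$ and $\|x_0-x^*\|\le R$. Define

$$B_n=n^{-2\beta}\Big[\frac{R^2}\gamma+\gamma\Big(\sum_{k=1}^nk^\beta\delta_k\Big)^2+\mathcal E_n\Big],\qquad
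\mathcal E_n=\begin{cases}\big(\sum_{k=1}^nk^\beta\sqrt{\varepsilon_k}\big)^2&\text{if }j=1,\\[2pt] \sum_{k=1}^nk^{2\beta}\varepsilon_k&\text{if }j=2.\end{cases}$$

Our first main result is the following.

**Theorem 2** *For each $b>0$ there is $C_b$ such that, for all $\gamma$, $j$, $R$, all tolerances and all $n\ge1$,*

$$C_b^{-1}B_n\le W_n\le C_bB_n .$$

*The lower bound is reached with $f=0$, in a finite dimension that depends on $n$.*

**Corollary 1** *Fix $b>0$, $\gamma$, $j$ and the tolerances, and compute $B_n$ with $R=1$.*

1. *Given a positive sequence $(r_n)$, every run satisfies $F(x_n)-F(x^*)=O(r_n)$ if and only if $B_n=O(r_n)$. In particular, the rate $O(n^{-2\beta})$ holds for every run if and only if $\sum k^\beta\delta_k<\infty$ and $\sup_n\mathcal E_n<\infty$.*
2. *Every run satisfies $F(x_n)\to F(x^*)$ if and only if*
$$\sum_{n<k\le2n}(\delta_k+\sqrt{\varepsilon_k})\to0\quad(j=1),\qquad\qquad\sum_{n<k\le2n}(\delta_k+\varepsilon_k)\to0\quad(j=2).$$

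**Remark 1** The condition in the second point does not depend on $b$ and allows errors that are not summable. Moreover $B_n$ is nonincreasing in $\beta$. So although the summability condition of Theorem 1 weakens as $b$ decreases, lowering $b$ never improves the order of the worst case.

*Proof (Corollary 1)* Sufficiency follows from Theorem 2. For the second point, cutting the sums into dyadic blocks shows that $B_n\to0$.

Suppose that $B_{n_i}\ge8^ir_{n_i}$ along an increasing sequence $(n_i)$. Take a run with $f=0$ that reaches the lower bound at time $n_i$, scale it by $2^{-i}$, and sum over $i\ge1$. The resulting run respects the tolerances, and its gap at time $n_i$ is $\gtrsim2^ir_{n_i}$.

Suppose next that the sums in the second point stay above a positive number on infinitely many disjoint windows $(n_i,2n_i]$. Apply Theorem 2 at time $2n_i$, with $R=0$ and with the tolerances set to zero outside the $i$-th window. The sum of these runs respects the tolerances, and its gap does not tend to zero. $\square$

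The upper bound in Theorem 2 comes from a Lyapunov analysis. The lower bound comes from explicit piecewise linear functions.

### 3.1 The upper bound

We use the following inequality, stated in normalized form ([5, Lemma A.1], [1, Lemma 4]).

**Lemma 1** *For each $n\ge1$ there is $d_n\in\mathcal H$, with $\|d_n\|\le\delta_n+\sqrt{2\varepsilon_n}$ if $j=1$ and $\|d_n\|\le\delta_n$ if $j=2$, such that for all $x$,*

$$F(x_n)-F(x)\le\tfrac12\|y_{n-1}-x\|^2-\tfrac12\|x_n-x\|^2+\varepsilon_n+\langle d_n,x_n-x\rangle .$$

The next computation will serve again in Section 4, so we include a parameter $c\in[0,2b)$. Put $Q(\lambda)=(2-\lambda)(2b-\lambda)-c(2+\lambda)$ and

$$\kappa(b,c)=\begin{cases}(2b-c)/3&\text{if }b+c\le3,\\ \text{the smaller root of }Q&\text{if }b+c>3.\end{cases}\tag{3.1}$$

In the second case we have $b>1$, $Q(0)>0$, $Q(2)\le0$ and $Q(b-1)=(b+1)(3-b-c)<0$, so $\kappa<b-1$. In both cases $0<\kappa\le2$ and $\kappa<b$. Note that $\kappa(b,0)=2\beta$.

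Let $\lambda=\kappa(b,c)$, $\mu=\lambda+1-b$, $\xi=\lambda|\mu|$ and $t_n=n+b-1$. Given vectors $x_n$ and numbers $w_n\ge0$, we consider an energy of the form used in [1,3,20]:

$$z_n=\lambda x_{n-1}+t_nv_n,\qquad E_n=t_n^2w_n+\tfrac12\|z_n\|^2+\tfrac\xi2\|x_{n-1}\|^2 .$$

We also set

$$z_n^+=\lambda x_n+nv_n=z_n+\mu v_n,\qquad E_n^+=(t_{n+1}^2-\lambda t_{n+1})w_n+\tfrac12\|z_n^+\|^2+\tfrac\xi2\|x_n\|^2 .$$

**Lemma 2** *There is $C=C(b,c)$ such that for all $n\ge1$,*

$$E_n^++\frac c{2n}\|z_n^+\|^2\le\Big(1+\frac{2-\lambda}n+\frac C{n^2}\Big)E_n .$$

*Proof* Write $t,z,x,v$ for $t_n,z_n,x_{n-1},v_n$. If $\mu\ne0$, then $\|x\|^2+t^2\|v\|^2\lesssim E_n$. If $\mu=0$, then $\xi=0$ and all terms in $v$ below vanish. In both cases the left-hand side equals

$$E_n+(2-\lambda)tw_n+\mu\langle z,v\rangle+\xi\langle x,v\rangle+\frac c{2t}\|z\|^2+O(E_n/n^2).$$

Substituting $v=(z-\lambda x)/t$ turns this into $(1+\frac{2-\lambda}t)E_n+q/t+O(E_n/n^2)$, where

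$$q=-P\|z\|^2+(\xi-\lambda\mu)\langle x,z\rangle-\xi\big(1+\tfrac\lambda2\big)\|x\|^2,\qquad P=b-\tfrac c2-\tfrac{3\lambda}2 .$$

It remains to check that $q\le0$. If $b+c\le3$, then $P=0$, $\mu\ge0$ and $\xi=\lambda\mu$, so this is clear. If $b+c>3$, then $\mu<0$ and $\xi-\lambda\mu=2\xi$. Moreover $P(1+\frac\lambda2)-\xi=Q(\lambda)/4=0$. Hence $P>0$ and $q=-P\|z-(1+\frac\lambda2)x\|^2$. $\square$

*Proof (Theorem 2, upper bound)* Take $c=0$, so that $\lambda=2\beta$, and take $w_n=F(x_n)$. Lemma 1 with $n=1$ and $x=0$ gives $E_1\lesssim R^2+\varepsilon_1+\|d_1\|^2$.

Apply Lemma 1 at step $n+1$ with $x=(1-\lambda/t_{n+1})x_n$, use the convexity of $F$, and multiply by $t_{n+1}^2$. This gives

$$E_{n+1}\le E_n^++t_{n+1}^2\varepsilon_{n+1}+t_{n+1}\langle d_{n+1},z_{n+1}\rangle .$$

Let $\rho_n=\prod_{1\le k<n}(1+\frac{2-\lambda}k+\frac C{k^2})\asymp n^{2-2\beta}$ and $M_n=\max_{k\le n}E_k/\rho_k$. We divide by $\rho_{n+1}$, use Lemma 2 and $\|z_k\|^2\le2E_k$, and sum. We obtain

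$$M_n\lesssim E_1+\sum_{k\le n}k^{2\beta}\varepsilon_k+\sqrt{M_n}\sum_{k\le n}k^\beta\|d_k\| .$$

Therefore $M_n\lesssim n^{2\beta}B_n$, and $w_n\le\rho_nM_n/t_n^2\lesssim B_n$. $\square$

### 3.2 The lower bound

Let $\Phi\ge0$ be convex and lower semi-continuous, with $\Phi(0)=0$. A *trajectory* of $\Phi$ is a sequence $x_k=\operatorname{prox}_\Phi(y_{k-1}+e_k)$, that is,

$$v_k=a_{k-1}v_{k-1}+e_k-p_k,\qquad p_k\in\partial\Phi(x_k),\qquad v_0=0 .$$

We call $-p_k$ the force. A trajectory is a run in three ways:

- **(a)** for $(f,g)=(0,\Phi)$, with gradient errors $e_k$;
- **(b)** for $(f,g)=(0,\Phi)$, with exact gradients and type 1 precisions $\|e_k\|^2/2$, because $e_k$ is a subgradient at $x_k$ of the 1-strongly convex function $\Phi+\frac12\|\cdot-y_{k-1}\|^2$;
- **(c)** for $(f,g)=(\Phi_1,0)$, with gradient errors of norm at most $\|e_k\|$, because $\operatorname{prox}_\Phi$ is nonexpansive. Here $\nabla f(y_{k-1})=p_k$ whenever $e_k=0$.

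Put $\pi_{k,i}=a_k\cdots a_{i-1}$ (with $\pi_{k,k}=1$), $h_{k,n}=\sum_{i=k}^n\pi_{k,i}$ and $S_n=\sum_{k=1}^nh_{k,n}$. Then

$$v_n=\sum_{k\le n}\pi_{k,n}(e_k-p_k),\qquad x_n=x_0+\sum_{k\le n}h_{k,n}(e_k-p_k).\tag{3.2}$$

**Lemma 3** *Let $b>0$ and $n\ge1$.*

1. *For all $R$ and $(\delta_k)$ there is a finite-dimensional trajectory with $\|x_0\|\le R$, $\|e_k\|\le\delta_k$ and*
$$\Phi_1(x_n)\gtrsim n^{-2\beta}\Big(R+\sum_{k\le n}k^\beta\delta_k\Big)^2 .$$
2. *If $R=0$ and a single $\delta_k$ is nonzero, we may also require that $\langle x_k,x_i\rangle\ge0$ for all $i\le n$.*
3. *There is a trajectory without errors such that $\|x_0\|\le1$ and $\|p_n\|\gtrsim n^{-\beta}$.*

The difficult case is $b<3$, and we first describe the idea.

1. A particle thrown up a linear slope comes back having lost only one third of the speed that friction would remove in free motion. This is the mechanism of the example $F=|x|$, used in [2] for the continuous model.
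2. To repeat this with longer and longer arcs we need weaker and weaker slopes, which convexity forbids on a line. We therefore pass the velocity to a new coordinate after each arc.
3. The relative losses of these transfers are summable. The errors collected along the way therefore add up linearly.

*Proof* It suffices to treat separately the contributions of $R$, of the errors with $k\le n/2$, and of those with $k>n/2$. The estimates on $\pi$, $h$ and $S$ are those of Lemma 5 in the Appendix.

A *hinge* is a function $sA_+$, where $s>0$ and $A$ is affine with $A(0)\le0$. It may exert the force $-s\nabla A$ at any step where $A(x_k)\ge0$. It may exert no force at any step where $A(x_k)\le0$.

**Step 1: recent errors.** On $\mathbb R$, start from $0$, apply $e_k=\delta_k$ for $n/2<k\le n$, and apply no force before step $n$. Let

$$u=a_{n-1}v_{n-1}+e_n\gtrsim\sum_{n/2<k\le n}\delta_k,\qquad\Phi(x)=\tfrac u2(x-x_{n-1})_+ .$$

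Then $v_n=p_n=u/2$ and $\Phi_1(x_n)=u^2/8$. We call this function the *final hinge*.

**Step 2: the case where $b\ge3$ or $n$ is bounded.** Let $\Phi(x)=sx$ for $x\ge0$, and $\Phi(x)=+\infty$ otherwise. Take $x_0=R$ and $e_k=\delta_k$. Put $M=R+\sum_kh_{k,n}\delta_k$ and $s=M/(2S_n)$. Since $p_k\le s$, formula (3.2) gives $x_n\ge M/2\ge s$. Hence

$$\Phi_1(x_n)\ge sx_n-\frac{s^2}2\ge\frac{M^2}{8S_n}\gtrsim n^{-2}\Big(R+\sum_{k\le n/2}k\delta_k\Big)^2 .$$

For the third point with $n\ge2$, take $x_0=1$, no errors, and $s=1/S_{n-1}$. Then $x_{n-1}=x_n=0$ and $|p_n|=a_{n-1}|v_{n-1}|\gtrsim1/n$. For $n=1$ take $s=1$.

In Steps 1 and 2 all iterates are nonnegative, so the second point holds.

**Step 3: the schedule when $b<3$.** We now take $R=0$ and $\delta_k=0$ for $k>n/2$, with $(\delta_k)\ne0$. Let $\tau_*$ be a large integer depending only on $b$. Terms written $o(1)$ are made small by the choice of $\tau_*$. By Step 2 we may assume $n\ge2(\tau_*+2)^5$.

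For $\theta\in\{0,\frac18,\dots,\frac78\}$, let $\tau$ range over $\tau_*+\theta+\{0,1,2,\dots\}$, and put

$$k_\tau=\lfloor\tau^5\rfloor,\qquad m_\tau=\lfloor\tau^2\rfloor,\qquad k'_\tau=k_\tau+m_\tau,\qquad k''_\tau=k_{\tau+1}-2m_\tau .$$

Let $T$ be the first index with $T^5\ge n/2$. Then $n/2\le k'_T<n$. For $\tau<T$ define

$$I_\tau=\{k:(\tau+\tfrac18)^5<k\le(\tau+\tfrac14)^5\},\qquad D_\tau=\tau^{5\beta}\sum_{k\in I_\tau}\delta_k,$$

except that the first window is extended down to $k=1$. Let $N_\tau=\sum_{\tau'<\tau}D_{\tau'}$.

The windows of the eight families cover $[1,n/2]$. We can therefore fix $\theta$ so that $N_T\gtrsim\sum_kk^\beta\delta_k$. Let $\tau_0<T$ be the last index with $D_{\tau_0}>N_{\tau_0}/4$.

We use coordinates $X^\tau$ for $\tau_0\le\tau\le T$ and $\zeta^\tau$ for $\tau_0<\tau\le T$, all initially at rest at $0$. The function $\Phi$ will be a sum of hinges. We prescribe the steps at which each hinge acts, and check the sign of its argument.

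Up to time $k_{\tau_0+1}$, the coordinate $X^{\tau_0}$ receives the errors $\delta_k$ for $k\in I_{\tau_0}$, and no force. The following property then holds for $\tau=\tau_0+1$, with $\varsigma=1$:

> $(\mathrm P_\tau)$ At step $k_\tau$ the coordinate $X^{\tau-1}$ has velocity $\varsigma u_\tau$, where $u_\tau>0$ and $\varsigma=\pm1$. Moreover $\varsigma X^{\tau-1}_{k_\tau}\ge\max\{0,\varsigma X_k^{\tau-1}\}$ for all $k\le k_\tau$.

We will use twice the following fact. Under a constant negative force and without errors, a velocity that is nonpositive at some step is negative afterwards. Hence the position is unimodal.

**Step 4: transfer.** Assume $(\mathrm P_\tau)$, and write $u=u_\tau$ and $m=m_\tau$. Let the hinge $s(A_\tau)_+$ act during $(k_\tau,k'_\tau]$, where

$$A_\tau=\varsigma\big(X^{\tau-1}-X^{\tau-1}_{k_\tau}\big)-\alpha X^\tau-\nu\zeta^\tau,\qquad\nu=2/\tau .$$

With the notation of Lemma 6 for this window, define $s$ and $\alpha>0$ by

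$$s=\frac{uV_m}{V_m^*},\qquad1+\alpha^2+\nu^2=\frac{P_mV^*_m}{V_mP^*_m}=2+O(\tau^{-2}).$$

After $i$ steps we have $A_\tau=uP_i-(1+\alpha^2+\nu^2)sP_i^*$. This vanishes at $i=0$ and at $i=m$, so it is nonnegative in between. By $(\mathrm P_\tau)$, the function $A_\tau$ is nonpositive at the earlier iterates and at the origin.

At step $k'_\tau$ the situation is as follows:

- $X^{\tau-1}$ has velocity zero, after having moved monotonically;
- $X^\tau$ has velocity $u'=\alpha V_mu=(1+O(\tau^{-2}))u$, and has risen to the height $H_\tau=\alpha sP_m^*=(\frac12+o(1))mu$;
- $\zeta^\tau$ has velocity $\nu V_mu$.

No force acts afterwards on $X^{\tau-1}$ or on $\zeta^\tau$.

**Step 5: arc.** Suppose $\tau<T$. Let the hinge $s'(X^\tau-H_\tau)_+$ act during $(k'_\tau,k''_\tau]$. This window has length $\ell=5\tau^4(1+O(1/\tau))$, and $I_\tau$ lies in its first third.

For $k\in I_\tau$ apply to $X^\tau$ errors $e_k\in[0,\delta_k]$ with total $\Delta=\min\{u',\sum_{I_\tau}\delta_k\}$. Choose $s'$ so that $X^\tau$ returns to $H_\tau$ at step $k''_\tau$:

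$$s'=\frac1{P^*_\ell}\Big(u'P_\ell+\sum_{I_\tau}h_{k,k''_\tau}e_k\Big)\le(4+o(1))\frac{u'}\ell .$$

After $i\le\ell/3$ steps, the height above $H_\tau$ is at least $(1-o(1))u'i-s'i(i+1)/2\ge0$. From then on it is unimodal and ends at zero. So $X^\tau\ge H_\tau$ on the whole window.

The downward speed at the end of the arc is

$$u''=u'\Big(\frac{P_\ell V_\ell^*}{P_\ell^*}-V_\ell\Big)+\sum_{I_\tau}e_k\Big(\frac{h_{k,k''_\tau}V^*_\ell}{P^*_\ell}-\pi_{k,k''_\tau}\Big).$$

Lemma 6 applies with $\eta=5b/\tau+O(\tau^{-2})$. It shows that the first bracket equals

$$1-\frac\eta3+O(\tau^{-2})=1-\frac{5\beta}\tau+O(\tau^{-2}).$$

Since $0.7\ell\le h_{k,k''_\tau}\le\ell$ on $I_\tau$, the second bracket lies in $[\frac13,1+o(1)]$. Therefore

$$\Big(1-\frac{5\beta}\tau+O(\tau^{-2})\Big)u+\frac\Delta3\le u''\le(2+o(1))u.\tag{3.3}$$

During the next $2m$ steps no force acts. The coordinate $X^\tau$ descends by at least $(2-o(1))mu>H_\tau$. Hence $(\mathrm P_{\tau+1})$ holds with $\varsigma=-1$ and $u_{\tau+1}=(1+O(\tau^{-3}))u''$. The coordinate $X^\tau$ is at most $H_\tau$ before the arc and stays below $H_\tau$ after it, as its hinge requires.

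It remains to check that $A_\tau\le0$ after step $k'_\tau$. At those steps

$$A_\tau=-\alpha(X^\tau_k-H_\tau)-\nu\big(\zeta_k^\tau-\zeta^\tau_{k'_\tau}\big).$$

During the arc both terms are nonpositive. Afterwards $X^\tau$ moves for only $2m+m_{\tau+1}$ further steps, so by (3.3) the first term is at most $(6+o(1))\tau^2u$. The second term is then at most $-\nu^2V_muP_\ell=-(20+o(1))\tau^2u$. This proves the claim.

**Step 6: conclusion.** After the last transfer, $X^T$ moves freely upwards, so $A_T$ stays nonpositive. We add the final hinge of Step 1 on this coordinate. We have built a trajectory of a sum of hinges, and it satisfies $\Phi_1(x_n)\gtrsim u_T^2$ and $\|p_n\|\gtrsim u_T$.

Put $Y_\tau=\tau^{5\beta}u_\tau$. By (3.3),

$$Y_{\tau+1}\ge(1-C\tau^{-2})\big(Y_\tau+\tfrac14\min\{Y_\tau,D_\tau\}\big),\qquad\tau_0<\tau<T .$$

Also $Y_{\tau_0+1}\gtrsim D_{\tau_0}\ge N_{\tau_0+1}/5$.

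Suppose that $Y_\tau\ge\rho N_\tau$ for some $\rho\le\frac14$ and some $\tau_0<\tau<T$. Since $N_\tau\ge4D_\tau$, we have $\frac14\min\{Y_\tau,D_\tau\}\ge\rho D_\tau$. Hence $Y_{\tau+1}\ge(1-C\tau^{-2})\rho N_{\tau+1}$. As $\sum\tau^{-2}<\infty$, it follows that $Y_T\gtrsim N_T$, that is,

$$u_T\gtrsim n^{-\beta}\sum_kk^\beta\delta_k .$$

If a single $\delta_k$ is nonzero, then $x_k$ lies on the positive $X^{\tau_0}$ axis and this coordinate stays nonnegative. This gives the second point.

Finally, for $R>0$ and no errors, take $\tau_0=\tau_*$, start $X^{\tau_0}$ from $-R$, and add the hinge $R(-X^{\tau_0})_+$. After one step this coordinate is at $0$ with velocity $R$. The same construction gives $u_T\gtrsim n^{-\beta}R$, which completes the first and third points. $\square$

*Proof (Theorem 2, lower bound)* It suffices to reach each term of $B_n$. The terms in $R$ and $\delta_k$ are given by Lemma 3 and (a). For $j=1$, the term $\mathcal E_n$ is given by Lemma 3 with $\delta_k=\sqrt{2\varepsilon_k}$, and by (b).

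Let $j=2$ and fix $k\le n$. Take the trajectory of Lemma 3 with $R=0$ and the single tolerance $\delta_k=\sqrt{\varepsilon_k}$. Let $\Psi$ be the sum of $\Phi$ and the indicator function of $\{z:\langle x_k,z\rangle\ge0\}$. All steps up to $n$, except the $k$-th, are exact for $\Psi$.

At step $k$ we have $y_{k-1}=0$ and $e_k-x_k\in\partial\Phi(x_k)$. Hence $\Phi(x_k)+\|x_k\|^2\le\langle e_k,x_k\rangle\le\varepsilon_k$. Since $\Psi(z)+\langle x_k,z\rangle\ge0$ for all $z$, we get $-x_k\in\partial_{\varepsilon_k}\Psi(x_k)$.

So the $k$-th step is a type 2 approximation without gradient error, and $\Psi(x_n)\gtrsim n^{-2\beta}k^{2\beta}\varepsilon_k$. The sum of these runs over $k\le n$ reaches the term $\mathcal E_n$. $\square$

## 4 The case of relative errors

In this section $g=0$, and the tolerance is proportional to the gradient.

> **Algorithm 2** Inertial gradient algorithm with relative errors
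>
> Let $b>0$, $0<\gamma\le1/L$ and $\sigma_n\ge0$. From $x_0=y_0$, set for $n\ge1$
> $$x_n=y_{n-1}-\gamma(\nabla f(y_{n-1})+e_n),\qquad\|e_n\|\le\sigma_n\|\nabla f(y_{n-1})\|,$$
> $$y_n=x_n+\frac n{n+b}(x_n-x_{n-1}).$$

Let $W_n^{\rm rel}$ be the supremum of $\gamma(f(x_n)-f(x^*))$ over all runs with $\gamma L\le1$ and $\|x_0-x^*\|\le1$.

**Theorem 3** *Let $b>0$ and $\Sigma_n=\sum_{k\le n}\sigma_k^2$.*

1. *For every sequence $(\sigma_k)$, we have $W_n^{\rm rel}\gtrsim n^{-2\beta}(1+\Sigma_n)$.*
2. *If $\sigma_k\le\frac1{16}$ for all $k$, then $W_n^{\rm rel}\lesssim n^{-2\beta}e^{2\Sigma_n}$.*
3. *Every run satisfies $f(x_n)-f(x^*)=O(n^{-2\beta})$ if and only if $\sum\sigma_k^2<\infty$.*

**Theorem 4** *Let $b>0$, $c>0$ and $\sigma_n^2=c/n$.*

1. *There is a run on a separable Hilbert space, with $L=1/\gamma$, such that*
$$\liminf_{n\to\infty}\ n^{(2b-c)/3}\big(f(x_n)-f(x^*)\big)>0 .$$
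2. *If $c<2b$, then $W_n^{\rm rel}\lesssim n^{-\kappa(b,c)}$, where $\kappa(b,c)>0$ is given by (3.1).*

These two statements together give the following.

**Corollary 2** *Let $\sigma_n^2=c/n$ with $c>0$. Every run satisfies $f(x_n)\to f(x^*)$ if and only if $c<2b$. If $c>2b$, some run satisfies $f(x_n)\to+\infty$. If $c<2b$ and $b+c\le3$, then*

$$W_n^{\rm rel}\asymp n^{-\frac23\left(b-\frac c2\right)} .$$

**Remark 2** For the classical choice $b=3$, the threshold for convergence is $\sigma_n=\sqrt{6/n}$. For $b\ge3$ and a constant $\sigma\le\frac1{16}$, Theorem 3 shows that the gap is $\lesssim\sigma^4\|x_0-x^*\|^2/\gamma$ after $\lceil\sigma^{-2}\rceil$ steps.

The value $c/2$ has a simple heuristic explanation. A step with gradient $p$ dissipates the energy $\frac12\|p\|^2$, an effect exploited without errors in [11,13,19]. The error supplies at most $\sigma\|p\|\|v\|$. The net gain is at most $\frac12\sigma^2\|v\|^2$, while friction removes $\frac bn\|v\|^2$. We first turn this into an inequality, and then build a run on which it is asymptotically an equality.

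### 4.1 Energy estimate

Put $p_n=\nabla f(y_{n-1})$, $u_n=y_{n-1}-p_n=x_n-e_n$ and $w_n=f(y_{n-1})-\frac12\|p_n\|^2$. The classical inequality

$$f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac12\|\nabla f(y')-\nabla f(y)\|^2$$

gives

$$0\le w_n\le\langle p_n,u_n\rangle,\qquad w_{n+1}-w_n\le\langle p_{n+1},u_{n+1}-u_n\rangle .\tag{4.1}$$

Define $E_n$ and $E_n^+$ as in Section 3.1 with these $w_n$. Put $G_n=t_n\|p_n\|$ and $\widetilde E_n=E_n+\sigma_nG_n^2$. When $\sigma_n\le1$, the descent lemma gives

$$f(x_n)\le w_n+\tfrac12\|e_n\|^2\le\widetilde E_n/t_n^2.\tag{4.2}$$

**Lemma 4** *If $n\ge2$ and $\sigma_n,\sigma_{n+1}\le\frac1{16}$, then*

$$\widetilde E_{n+1}\le E_n^++\sigma_nG_n^2+\frac{\sigma_{n+1}^2\|z_n^+\|^2}{2(1-2\sigma_n-6\sigma_{n+1})}.$$

*Proof* Write $t,p,e,z,G,\sigma$ for the quantities of index $n+1$. By (4.1),

$$t^2w_{n+1}-(t^2-\lambda t)w_n\le t\langle p,tu_{n+1}-(t-\lambda)u_n\rangle=t\langle p,z-te+(t-\lambda)e_n\rangle .$$

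Since $z=z_n^++t(e-p)$, we also have

$$\tfrac12\|z\|^2-\tfrac12\|z_n^+\|^2=t\langle e-p,z\rangle-\tfrac{t^2}2\|e-p\|^2 .$$

Adding the two relations gives

$$E_{n+1}\le E_n^++t\langle e,z\rangle-\tfrac12G^2+t(t-\lambda)\langle p,e_n\rangle .$$

Now $t\langle e,z\rangle\le\sigma G(\|z_n^+\|+2G)$. As $t\le2t_n$, the last term is at most $2\sigma_nG_nG\le\sigma_n(G_n^2+G^2)$. Hence

$$\widetilde E_{n+1}\le E_n^++\sigma_nG_n^2+\sigma G\|z_n^+\|-\big(\tfrac12-\sigma_n-3\sigma\big)G^2 .$$

Maximizing over $G$ ends the proof. $\square$

*Proof (Theorem 3)* Take $\lambda=2\beta$. Since $\|z_n^+\|^2\le2E_n^+$, Lemma 4 and Lemma 2 with $c=0$ give

$$\widetilde E_{n+1}\le(1+2\sigma_{n+1}^2)\Big(1+\frac{2-2\beta}n+\frac C{n^2}\Big)\widetilde E_n .$$

Because $\|\nabla f(y)\|\le\|y\|$, the first two steps give $\widetilde E_1+\widetilde E_2\lesssim\|x_0\|^2$. With (4.2), this proves the second point. If $\sum\sigma_k^2<\infty$, the recursion holds for all large $n$, which proves sufficiency in the third point.

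We turn to the first point. Lemma 3 without errors, read through (c), gives $W_n^{\rm rel}\gtrsim n^{-2\beta}$. Suppose that $\Sigma_n>0$. For each $k\le n$, the third point of Lemma 3 provides, after scaling, an error-free smooth run with

$$\|x_0\|\le\frac{\sigma_k}{\sqrt{\Sigma_n}},\qquad\|\nabla f(y_{k-1})\|\ge\frac{\rho\,k^{-\beta}\sigma_k}{\sqrt{\Sigma_n}},$$

where $\rho>0$ depends only on $b$. We add to these $n$ runs the smooth run given by the first point of Lemma 3, with $R=0$ and

$$\delta_k=\rho\,k^{-\beta}\sigma_k^2/\sqrt{\Sigma_n}.$$

The sum satisfies $\|x_0\|\le1$. It is a run of Algorithm 2, because at step $k$ the gradient of the $k$-th component alone allows an error of size $\delta_k$. Its gap at time $n$ is $\gtrsim n^{-2\beta}(\sum_kk^\beta\delta_k)^2=\rho^2n^{-2\beta}\Sigma_n$.

Finally suppose that $\sum\sigma_k^2=\infty$, and choose an increasing sequence $(n_i)$ with $\Sigma_{n_i}\ge8^i$. Scale the run just built for time $n_i$ by $2^{-i}$, and sum over $i$. Scaling and sums preserve the relative error condition. The gap at time $n_i$ is $\gtrsim2^in_i^{-2\beta}$. $\square$

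*Proof (Theorem 4, second point)* Take $\lambda=\kappa(b,c)$. For $n\ge n_1(c)$, the last term in Lemma 4 equals $\frac c{2n}(1+O(n^{-1/2}))\|z_n^+\|^2$. Lemma 2 then gives

$$\widetilde E_{n+1}\le\Big(1+\frac{2-\lambda}n+\frac C{n^{3/2}}\Big)\widetilde E_n .$$

The first $n_1$ steps only cost a constant factor. Hence $\widetilde E_n\lesssim n^{2-\lambda}\|x_0\|^2$, and (4.2) concludes. $\square$

### 4.2 The extremal run

We make the iterates follow a curve that keeps turning into new directions, at the rate $\sigma_n$. The errors point along the velocity. The function is recovered at the end by convex interpolation, as in [21]. A curve with translation-invariant inner products is used for a different purpose in [8].

*Proof (Theorem 4, first point)* Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi'\|_{L^2}=1$. Put $U(\theta)=\psi(\cdot-\theta)\in L^2(\mathbb R)$ and $K=\|U''\|$. Integration by parts gives

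$$-\langle U''',U'\rangle=K^2,\qquad\chi(h):=-\langle U''(\theta),U(\theta+h)\rangle=\langle U'(0),U'(h)\rangle .$$

In particular $\chi(0)=1$, and $\chi(h)<1$ for $h\neq0$.

**Step 1: the curve.** Let $r=(2b-c)/3$, which may have either sign. Choose $\nu\in(0,\frac13)$ with $r+\nu\ne0$, and let $\varsigma$ be the sign of $r+\nu$. For large $t$ define $V>0$, $\theta$, $\omega$ and $Z$ by

$$V^2=t^{-r}(1+\varsigma t^{-\nu}),\qquad\theta=\frac{2\sqrt{ct}}K,\qquad\omega=\theta'=\frac{\sqrt{c/t}}K,\qquad Z=\frac V\omega\,U(\theta).$$

Set also

$$D(t)=Z(t)-Z(t-1),\qquad e(t)=\frac ct\big(1-t^{-1/3}\big)D(t),\qquad X=Z+e,$$

$$p(t)=X(t-1)+\frac{t-1}{t-1+b}\big(X(t-1)-X(t-2)\big)-Z(t).$$

Each differentiation of $V$ or $\omega$ gains a factor $1/t\asymp\omega^2$. Hence $Z^{(i)}=V\omega^{i-1}(U^{(i)}(\theta)+O(\omega))$ for $i\le4$. It follows that

$$p(t)=D(t-1)-D(t)-\frac{b-c}tD(t)+O(Vt^{-4/3}),\tag{4.3}$$

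and that

$$D=V\big(U'(\theta)+O(\omega)\big),\quad p=-V\omega\big(U''(\theta)+O(\omega)\big),\quad p'=-V\omega^2\big(U'''(\theta)+O(\omega)\big).\tag{4.4}$$

Consequently $\sigma_n\|p(n)\|=\frac cnV(1+O(n^{-1/2}))$. This exceeds $\|e(n)\|$ for large $n$, thanks to the factor $1-n^{-1/3}$. The same is true if $p(n)$ is changed by $O(V/n)$.

**Step 2: the values.** Define $\varphi_n$, up to an additive constant, by $\varphi_n-\varphi_{n-1}=\langle p(n),D(n)\rangle$. By (4.3), the increment of $\varphi_n+\frac12\|D(n)\|^2$ equals

$$-\tfrac12\|D(n)-D(n-1)\|^2-\frac{b-c}n\|D(n)\|^2+O(V^2n^{-4/3})=-\Big(b-\frac c2\Big)\frac{V^2}n+O(V^2n^{-4/3}).$$

We have $b-\frac c2=\frac{3r}2$, $\nu<\frac13$ and $r+\nu\ne0$. The additive constant can therefore be chosen so that

$$\varphi_n+\tfrac12\|D(n)\|^2=\frac32n^{-r}+\frac{3r\varsigma}{2(r+\nu)}n^{-r-\nu}+o(n^{-r-\nu}).$$

Since $\|D(n)\|^2=V^2(1+O(n^{-1/2}))$, this gives

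$$\varphi_n=V(n)^2-\Big(\frac{3\nu}{2|r+\nu|}+o(1)\Big)n^{-r-\nu}.$$

On the other hand, $\langle p(n),Z(n)\rangle=V(n)^2(1+O(n^{-1/2}))$ by (4.4). Thus, for large $n$,

$$0<\varphi_n\le\langle p(n),Z(n)\rangle,\qquad\varphi_n\sim n^{-r}.\tag{4.5}$$

**Step 3: convexity.** We claim that if $n_0$ is large enough, then for all $n,i\ge n_0$,

$$\Gamma:=\varphi_i-\varphi_n-\langle p(n),Z(i)-Z(n)\rangle\ge0 .$$

Let $h=\theta(i)-\theta(n)$. Fix $h_0\in(0,1)$ such that $-\langle U'''(s),U'(s')\rangle\ge K^2/2$ whenever $|s-s'|\le h_0$. When $|h|\le2$ we have $|i-n|=O(\sqrt n)$, so $V$ and $\omega$ vary by a factor $1+o(1)$ between $n$ and $i$. We distinguish three cases.

- If $|h|\ge2$, the functions $p(n)$ and $Z(i)$ have disjoint supports. The claim follows from (4.5).
- If $h_0\le|h|\le2$, then $\Gamma=V(n)^2(1-\chi(h)+o(1))$ uniformly in $h$, and this is positive.
- If $|h|\le h_0$, then (4.4) gives $\langle p'(t),D(l)\rangle>0$ for all $t$ and $l$ between $n$ and $i$. So $\langle p(l)-p(n),D(l)\rangle$ has the sign of $l-n$. For $i>n$, $\Gamma$ is the sum of these numbers over $n<l\le i$. For $i<n$, it is minus their sum over $i<l\le n$. In both cases $\Gamma\ge0$.

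**Step 4: starting from rest.** Put $u_n=0$ and $\varphi_n=0$ for $n<n_0$, and $u_n=Z(n)$ for $n\ge n_0$. Put $e_n=0$ for $n<n_0+2$, and $e_n=e(n)$ afterwards. Define

$$x_n=u_n+e_n,\qquad y_0=x_0,\qquad y_n=x_n+a_nv_n,\qquad p_n=y_{n-1}-u_n .$$

Then $p_n=p(n)$ for $n\ge n_0+4$, and $p_n=p(n)+O(V/n)$ for $n=n_0+2$ and $n=n_0+3$. By Step 1, $\|e_n\|\le\sigma_n\|p_n\|$ for every $n\ge1$.

Add an index $*$ with $u_*=p_*=0$ and $\varphi_*=0$. For $n,i\in\{*,1,2,\dots\}$ let

$$\Gamma(n,i)=\varphi_i-\varphi_n-\langle p_n,u_i-u_n\rangle .$$

By Step 3 and (4.5), $\Gamma(n,i)\ge0$ for all $i$ whenever $n=*$ or $n\ge n_0+4$. For each of the finitely many other $n$, the function $\Gamma(n,\cdot)$ is bounded below, because $\varphi_i\ge0$ and $p_n\perp u_i$ for large $i$.

We repair these last inequalities with one more coordinate. Let $(q_n)$ be the error-free trajectory of $q\mapsto\vartheta q^2/2$ from $q_0=1$, and put $q_*=0$. Each $q_n$ is a rational function of $\vartheta$, and $q_n=1-\vartheta S_n+O(\vartheta^2)$ by (3.2). Since the $S_n$ are distinct, we can choose $\vartheta\in(0,1)$ outside a countable set so that the $q_n$ are distinct and nonzero.

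The upper bound of Theorem 2 gives $q_n\to0$. Hence $\inf_{i\ne n}|q_i-q_n|>0$ for each integer $n$. For $M>0$ put

$$\hat u_n=(u_n,Mq_n),\qquad\hat p_n=(p_n,M\vartheta q_n),\qquad\hat\varphi_n=\varphi_n+\tfrac12M^2\vartheta q_n^2 .$$

This adds $\frac12M^2\vartheta(q_i-q_n)^2$ to $\Gamma(n,i)$. For $M$ large enough, all these quantities are therefore nonnegative.

**Step 5: the function.** On $L^2(\mathbb R)\times\mathbb R$ define

$$\Phi(z)=\sup_{n\in\{*,1,2,\dots\}}\big\{\hat\varphi_n+\langle\hat p_n,z-\hat u_n\rangle\big\},\qquad f=\Phi_1 .$$

By Step 4, $\Phi(\hat u_n)=\hat\varphi_n$ and $\hat p_n\in\partial\Phi(\hat u_n)$, and $\min f=f(0)=0$. At the point $\hat y_{n-1}=\hat u_n+\hat p_n$ we thus have

$$\nabla f(\hat y_{n-1})=\hat p_n,\qquad f(\hat y_{n-1})=\hat\varphi_n+\tfrac12\|\hat p_n\|^2 .$$

So $\hat x_n=(x_n,Mq_n)$ is a run of Algorithm 2. By the convexity of $f$, and since $\vartheta<1$,

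$$f(\hat x_n)\ge\hat\varphi_n-\tfrac12\|\hat p_n\|^2+\langle p_n,e_n\rangle\ge\varphi_n-\big(\tfrac12+\sigma_n\big)\|p_n\|^2\sim n^{-r}.\qquad\square$$

**Remark 3** Two questions are not settled here. When $0<c<2b$ and $b+c>3$, our bounds only place the worst-case exponent between $\kappa(b,c)$ and $\min\{2,(2b-c)/3\}$. Also, our lower bounds use spaces of unbounded dimension, so better rates may hold in a fixed dimension.

## Appendix

**Lemma 5** *For $1\le k\le i$ we have $\pi_{k,i}\le1$ and $\pi_{k,i}\asymp(k/i)^b$. Consequently $h_{k,n}\gtrsim k$ for $k\le n/2$, and $\sum_{k\le n}\pi_{k,n}\gtrsim n$. The sequence $(S_n)$ is strictly increasing, and $1\le S_n\le n^2$.*

*Proof* Sum the relation $\log a_l=-b/l+O(l^{-2})$. In particular $\pi_{k,i}\gtrsim1$ when $i\le2k$, which gives the two lower bounds. For the last assertion, use $S_n=\sum_{k\le i\le n}\pi_{k,i}$. $\square$

Consider a coordinate that has velocity $u$ at step $q$ and is subject to a constant force $-s$ from step $q+1$ on. After $i$ steps its velocity is $uV_i-sV_i^*$ and its displacement is $uP_i-sP_i^*$, where

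$$V_i=\pi_{q,q+i},\qquad P_i=\sum_{l=1}^iV_l,\qquad V_i^*=\sum_{l=1}^i\pi_{q+l,q+i},\qquad P_i^*=\sum_{l=1}^iV_l^* .$$

**Lemma 6** *Let $1\le\ell\le q$, $\eta=b\ell/q$ and $\varrho=1/\ell+\ell^2/q^2$. Then*

$$V_\ell=1-\eta+O(\varrho),\qquad P_\ell=\ell\big(1-\tfrac\eta2+O(\varrho)\big),$$

$$V_\ell^*=\ell\big(1-\tfrac\eta2+O(\varrho)\big),\qquad P_\ell^*=\tfrac{\ell^2}2\big(1-\tfrac\eta3+O(\varrho)\big).$$

*Moreover $P_i\ge iV_\ell$ and $P_i^*\le i(i+1)/2$ for $i\le\ell$.*

*Proof* For $q\le l\le q+\ell$ we have $a_l=1-b/q+O(\ell/q^2)$. Hence $\pi_{k,i}=1-b(i-k)/q+O(\ell^2/q^2)$ for $q\le k\le i\le q+\ell$. The four expansions follow by summation. The last two inequalities hold because $0<a_l\le1$. $\square$

## References

1. Apidopoulos, V., Aujol, J.F., Dossal, C.: Convergence rate of inertial Forward–Backward algorithm beyond Nesterov's rule. Math. Program. **180**, 137–156 (2020)
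2. Apidopoulos, V., Aujol, J.F., Dossal, C.: The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. SIAM J. Optim. **28**, 551–574 (2018)
3. Attouch, H., Chbani, Z., Peypouquet, J., Redont, P.: Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. Math. Program. **168** (2018)
4. Attouch, H., Chbani, Z., Riahi, H.: Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. ESAIM Control Optim. Calc. Var. **25** (2019)
5. Aujol, J.F., Dossal, C.: Stability of over-relaxations for the Forward–Backward algorithm, application to FISTA. SIAM J. Optim. **25**, 2408–2433 (2015)
6. Barré, M., Taylor, A., Bach, F.: Principled analyses and design of first-order methods with inexact proximal operators. Math. Program. **201** (2023)
7. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
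8. Bauschke, H.H., Tung, T.T.: FISTA converges only weakly. arXiv:2612.10287 (2026)
9. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
10. Chambolle, A., Dossal, C.: On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". J. Optim. Theory Appl. **166**, 968–982 (2015)
11. Chen, S., Shi, B., Yuan, Y.: On underdamped Nesterov's acceleration. arXiv:2304.14642 (2023)
12. Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. **146**, 37–75 (2014)
13. Kim, D., Fessler, J.A.: Optimized first-order methods for smooth convex minimization. Math. Program. **159**, 81–107 (2016)
14. Kornilov, N., Gorbunov, E., Alkousa, M., Stonyakin, F., Dvurechensky, P., Gasnikov, A.: Intermediate gradient methods with relative inexactness. arXiv preprint (2023)
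15. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Sov. Math. Dokl. **27**, 372–376 (1983)
16. Salzo, S.: The iterates of FISTA converge even under inexact computations and stochastic gradients. arXiv:2511.12665 (2025)
17. Salzo, S., Villa, S.: Inexact and accelerated proximal point algorithms. J. Convex Anal. **19**, 1167–1192 (2012)
18. Schmidt, M., Le Roux, N., Bach, F.: Convergence rates of inexact proximal-gradient methods for convex optimization. In: NIPS (2011)
19. Shi, B., Du, S.S., Jordan, M.I., Su, W.J.: Understanding the acceleration phenomenon via high-resolution differential equations. Math. Program. **195** (2022)
20. Su, W., Boyd, S., Candès, E.J.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. **17**(153), 1–43 (2016)
21. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
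22. Vasin, A., Gasnikov, A., Dvurechensky, P., Spokoiny, V.: Accelerated gradient methods with absolute and relative noise in the gradient. Optim. Methods Softw. **38** (2023)
23. Villa, S., Salzo, S., Baldassarre, L., Verri, A.: Accelerated and inexact forward–backward algorithms. SIAM J. Optim. **23**, 1607–1633 (2013)
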